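# Tight Tail Bounds for Distributed Dispatching in Heterogeneous Systems with Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

Large clusters route requests through many dispatchers, which see the servers' queue lengths but not each other's new arrivals. Stochastically coordinated dispatching (SCD) was designed for this setting, and simulations show that it shortens delay tails. This paper determines how short the tail can be. We consider $n$ servers of bounded heterogeneity and $m=O(n)$ dispatchers with independent, equal-rate Poisson arrivals, at a fixed offered load below 1. A job is *$k$-late* if its queue position exceeds $k$ times its server's rate $\mu_s$. Under deterministic service, this means that its response time exceeds $k$.

For large $k$, at least a fraction $e^{-O(k\ln k)}$ of the jobs are $k$-late under SCD. The optimum without communication is $\exp(-\Theta(nk\min\{1,k\ln k/m\}))$. When $k\ln k\ll m$, we also find the leading constant. The best exponent that one policy can guarantee for all deadlines is asymptotically $\frac{\sum_s\mu_s^2}{2m}k^2\ln k$. For a single known deadline it is $\frac{\mu_{\max}\sum_s\mu_s}{m}k^2\ln k$, provided that a constant fraction of the servers have the top rate.

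## 1 Introduction

A computer cluster is often judged by its slowest responses. One client action may spawn many requests, so even rare delays are widely felt [1]. In a cluster with many dispatchers, the dispatchers themselves cause some of these delays. Each must place its jobs at once, without knowing what the others have just received, and several may choose the same server.

Goren, Vargaftik and Moses [2, 3] addressed this problem by *stochastic coordination*. In their policy for heterogeneous servers, SCD [3], every dispatcher draws the destinations of its jobs independently from a distribution chosen to minimize an expected squared imbalance. They prove that SCD is stable, and show by simulation that its delay tail improves on those of ten other policies. This leaves open how much further the tail can be improved, and how much of it is forced by the absence of communication.

A small example shows that there is room. Take $m=n$ dispatchers and servers, with about one job per dispatcher. Under independent uniform draws, a server receives $k$ jobs in a round with probability about $1/k!$. Suppose instead that dispatcher $d$ sends its $i$-th job to server $d+i \bmod n$. A server now receives $k$ jobs only if $k$ different dispatchers hold at least $1,2,\dots,k$ jobs. This has probability about $1/(1!\,2!\cdots k!)$, so the exponent grows from $k\ln k$ to $\frac12k^2\ln k$.

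We show that this is the true limit, and that it can be attained over an unbounded number of rounds on heterogeneous servers. Our setting is the model of [3] with equal-rate Poisson arrivals, a fixed offered load $\rho<1$, rates within constant bounds, and $m=O(n)$. Let $\Pi(k)$ be the long-run fraction of jobs whose queue position exceeds $k\mu_s$. For large $k$ we prove the following.

- **SCD has a Poisson-type tail.** It satisfies $\Pi(k)\ge e^{-O(k\ln k)}$. For $k\mu_{\max}<m$, so does every policy whose dispatchers act independently and identically.
- **The optimum is $\exp(-\Theta(nk\min\{1,k\ln k/m\}))$.** A central dispatcher achieves $e^{-\Theta(nk)}$. The lack of communication thus costs more than a constant factor in the exponent exactly when $k\ln k=o(m)$.
- **The leading constant follows a square law.** For $k\ln k\ll m$, one policy achieves the exponent $\frac{\sum_s\mu_s^2}{2m}k^2\ln k$ for all deadlines, up to a factor arbitrarily close to 1. No policy improves this constant throughout a range of deadlines $[\kappa,C\kappa]$. Our policy spreads bursts in proportion to the *squares* of the rates.
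- **Knowing the deadline helps.** For one given $k$, the constant is at most $\mu_{\max}\sum_s\mu_s/m$, which is at least twice as large. It is attained when a constant fraction of the servers have the top rate.

The lower bounds for general policies allow identities, shared randomness and complete knowledge of the past. The matching policies are memoryless and keep the mean backlog at $O(n)$. All results also apply to queue lengths. They apply to response times when every server completes at least one waiting job per round and runs at its lowest speed with constant probability.

### 1.1 Related work

The closest works are [2] and [3], whose model we use. Their analysis concerns one-round squared error and stability, and they study tails by simulation. Other multi-dispatcher policies, such as LSQ [4] and LED [5], come with guarantees on stability or on mean delay in heavy traffic. Herding caused by shared stale information was studied by Mitzenmacher [6]. To our knowledge, no tight tail bound was known in this model.

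Berenbrink et al. [7] analyze a similar process with unit-rate servers. With two choices per job, they bound the maximum queue by $O(\log\frac{n}{1-\rho})$. Los and Sauerwald show that two choices in batches of $n$ balls give a gap of $\Theta(\log n/\log\log n)$ [8]. They also prove lower bounds for processes that use one probability vector throughout a batch [9]. Our bound for SCD is a queueing counterpart of these results. Such bounds do not cover dispatchers that use their identities.

In our example the upper $1/n$ quantile has order $\sqrt{\log n/\log\log n}$. The same order appears as a maximum load in two-round parallel allocation [10] and in thinning [11]. Those schemes can redirect a ball after learning the outcome of other placements. Our dispatchers get no such feedback.

Staggering round-robin orders to avoid collisions is an old idea, used for example in load-balanced switches [12]. Our policy combines it with stratified sampling and edge coloring [13]. The stability proof uses the classical representation of a queue as a maximum of partial sums [14].

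## 2 Model

There is a set $\mathcal S$ of $n$ servers with FIFO queues, and a set $\mathcal D=\{1,\dots,m\}$ of dispatchers. The system starts empty. Server $s$ holds $q_s(t)$ jobs at the start of round $t$, and $Q(t)=\sum_s q_s(t)$. A round has three phases.

1. **Arrivals.** Dispatcher $d$ receives $a^{(d)}(t)\sim\mathrm{Pois}(\lambda)$ jobs. Their total is $a(t)$.
2. **Dispatching.** Every job is sent to a server. Server $s$ receives $\bar a_s(t)$ jobs, which take the *positions* $q_s(t)+1,\dots,q_s(t)+\bar a_s(t)$.
3. **Departures.** Server $s$ completes up to $c_s(t)$ jobs. The capacities $c_s(t)$ are identically distributed over time, with mean $\mu_s$.

All arrival counts and capacities are independent. We write $\mu_{tot}=\sum_s\mu_s$ and fix the offered load $\rho=m\lambda/\mu_{tot}\in(0,1)$. We omit $t$ when it is clear.

**Late jobs.** Fix weights $b_s>0$. For an integer $k$, a job is *$k$-late* if it joins a server $s$ at a position greater than $kb_s$. The choice $b_s=\mu_s$ gives the notion of load in [3] and the statements in the Introduction. The choice $b_s=1$ measures queue length. Define

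$$\Pi(k)=\limsup_{T\to\infty}\frac{\mathbb E[\text{number of $k$-late jobs in the first $T$ rounds}]}{\rho\mu_{tot}T}.$$

With $b_{tot}=\sum_sb_s$ and $b_{\max}=\max_sb_s$, our two leading constants are

$$\gamma=\frac1{2m}\sum_s b_s^2,\qquad \Gamma=\frac{b_{\max}b_{tot}}{m}\ \ge\ 2\gamma .$$

**Policies.** A policy is *distributed* if each dispatcher's decision depends only on its identity, its own new arrivals, the system's history before the round, and random bits. It is *anonymous* if, given the history and any shared bits, the $m$ vectors that record how many jobs each dispatcher sends to each server are i.i.d. A *centralized* policy may use all the new arrivals.

SCD is anonymous, since every dispatcher applies the same rule to the queue lengths and its own count. It is also a *sampling* policy: given its count, a dispatcher draws all destinations independently from one distribution.

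**Standing assumptions.** There is a constant $K\ge1$ such that

$$\mu_s,b_s\in[1/K,K],\qquad \mathbb E[c_s^2]\le K,\qquad m\le Kn .$$

Fix an accuracy $\delta\in(0,1)$. The letter $C$ denotes a sufficiently large constant that depends only on $K,\rho,\delta$ and may change between occurrences. Put $r=n/m\ge1/K$. Each of $\lambda,\gamma,\Gamma$ lies in $[r/C,Cr]$.

We use two standard bounds for $W\sim\mathrm{Pois}(\Lambda)$. For integers $x\ge\Lambda$, reals $y$, and $z\ge1$,

$$\Pr[W=x]\ge\Big(\frac{\Lambda}{ex}\Big)^{x},\qquad \Pr[W\ge y]\le e^{\Lambda(z-1)}z^{-y}.\tag{1}$$

## 3 Bounding the Tail from Below

We begin with a limit that communication cannot remove.

**Lemma 1.** *Every policy, even a centralized one, has $\Pi(k)\ge e^{-Cnk}$ for all $k\ge1$.*

*Proof.* Consider $k$ consecutive rounds. By Markov's inequality, their total capacity is at most $2k\mu_{tot}$ with probability at least $1/2$. Independently, by (1), more than $k(2\mu_{tot}+b_{tot})$ jobs arrive with probability at least $e^{-Cnk}$. If both events occur, some server $s$ ends up holding more than $kb_s$ of these jobs, and the last of them is $k$-late. Dividing by $k\rho\mu_{tot}$ only changes $C$. ∎

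The remaining lower bounds examine a single round. Whatever the queue lengths are, server $s$ receives at least

$$(\bar a_s-\lfloor kb_s\rfloor)^+\tag{2}$$

$k$-late jobs.

### 3.1 Anonymous Dispatchers

**Theorem 1.** *Let $k\ge2$.*

*(a) If $m>kb_{\max}$, every anonymous policy has $\Pi(k)\ge\exp(-b_{\max}k\ln k-Ck)$.*

*(b) For every $m$, every anonymous sampling policy has $\Pi(k)\ge\exp(-Ck\ln k)$. In particular, this holds for SCD.*

*Proof sketch.* By convexity, the best such a policy can do is to give each server a binomial number of jobs with the average mean. Appendix A.1 has the full proof. ∎

### 3.2 A Single Deadline

Now consider any distributed policy. Condition on the history and on all random bits. Dispatcher $d$ then follows a deterministic rule: when it holds $x$ jobs, it sends $f_{d,s}(x)$ of them to server $s$, where $\sum_sf_{d,s}(x)=x$. The counts $a^{(d)}$ remain independent Poisson variables.

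**Theorem 2.** *Every distributed policy has $\Pi(k)\ge\exp(-(1+\delta)\Gamma k^2\ln k)$ for all $k\ge C$.*

*Proof.* Let $A=\lceil(k+1)b_{tot}/m\rceil$ and $p=\Pr[a^{(d)}=A]$. Imagine that every dispatcher holds exactly $A$ jobs, so that server $s$ receives $F_s=\sum_df_{d,s}(A)$ of them. Let $h_s=\lfloor kb_s\rfloor$. Then

$$\sum_s(F_s-h_s)^+\ge mA-kb_{tot}\ge b_{tot}.$$

If $F_s>h_s$, mark $h_s$ of the imagined jobs at $s$. For each unmarked job at $s$, consider the event that its dispatcher and the dispatchers of all the marked jobs really hold $A$ jobs each. This event involves at most $h_s+1$ dispatchers, so its probability is at least $p^{kb_{\max}+1}$. Moreover, $(\bar a_s-h_s)^+$ is at least the number of these events that occur. By (2), the expected number of $k$-late jobs in the round is at least $b_{tot}\,p^{kb_{\max}+1}$.

We have $A\le(1+C/k)kb_{tot}/m$, and (1) gives $\ln(1/p)\le A(\ln k+C)$. Hence

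$$\Pi(k)\ge K^{-2}\exp\big(-(1+C/\ln k)\,\Gamma k^2\ln k\big),$$

which implies the claim for large $k$. ∎

The proof needs only that the joint behavior of the dispatchers holding $A$ jobs has the same law whatever the others hold. Theorem 2 therefore extends to all no-signaling strategies. These include shared entanglement, which does help in some other routing problems [15].

### 3.3 All Deadlines at Once

A policy that is tuned to one deadline may do badly at nearby ones. The next theorem shows that this cannot be avoided.

**Theorem 3.** *For every distributed policy and every $\kappa\ge C$, there is an integer $k\in[\kappa,C\kappa]$ with*

$$\Pi(k)\ge\exp(-(1+\delta)\gamma k^2\ln k).$$

*Proof sketch.* Price each job that a dispatcher might send to a server by the number of arrivals needed to trigger it. A set of jobs of total price $w$ is sent with probability about $k^{-w}$ or more. To guarantee an exponent $gk^2\ln k$ at all deadlines, a policy must make any $h$ jobs at server $s$ cost about $gh^2/b_s^2$ or more.

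Now credit each job of price below $A$ with $A$ minus its price. Server $s$ can absorb a total credit of at most $\max_h(Ah-gh^2/b_s^2)=A^2b_s^2/(4g)$. The dispatchers generate about $mA^2/2$. Comparing the two gives $g\le\gamma$, up to lower-order terms. Appendix A.2 has the full proof. ∎

## 4 Deriving a Matching Policy

A matching policy must keep ordinary traffic from accumulating over rounds, and must keep bursts from colliding within a round. We use a separate mechanism for each task. Let $\eta\le1/(5K)$ be a small constant that depends on $K,\rho,\delta$, and let

$$D=\max\{4K^5,\,2K/\eta\},\qquad L=\lceil4\lambda+L_0\rceil .$$

The constant $L_0$ is fixed in Appendix B. The first $L$ jobs that a dispatcher receives in a round are its *base* jobs, and the rest are *surplus* jobs.

### 4.1 Eligible Servers and Base Jobs

Jobs are sent only to the *eligible* servers

$$E=\{s:\ q_s\le Q/(\eta n)\}.$$

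By Markov's inequality, $|E|\ge(1-\eta)n$. Partition $[0,1)$ into intervals $I_s$, $s\in E$, with lengths proportional to $\mu_s$.

Dispatcher $d$ cuts $J_d=[\frac{d-1}m,\frac dm)$ into $\min\{a^{(d)},L\}$ equal parts and draws a uniform point in each part. For each point, it sends one base job to the server whose interval contains it.

The parts of all the dispatchers are disjoint and have length at least $1/(mL)$. Since $mL\le Cn$, each server receives at most

$$mL|I_s|+2\le C\tag{3}$$

base jobs in a round.

### 4.2 A Table for Surplus Jobs

A *Latin table* is an $m\times R$ array $T$ of eligible servers with two properties:

- **(T1)** No server occurs twice in a row of $T$.
- **(T2)** $R\ge n/D$, and for every $i$ each server occurs at most $Di$ times in the first $i$ columns.

Dispatcher $d$ sends its $i$-th surplus job to $T(d,i)$, reading its row cyclically. We obtain tables from lists of servers.

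**Lemma 2.** *Suppose that no server occurs more than $m$ times in a list of length $mR$. Then there is an $m\times R$ array satisfying (T1) whose $i$-th column is a rearrangement of entries $(i-1)m+1,\dots,im$ of the list.*

*Proof.* Form a bipartite multigraph between columns and servers, with one edge for each entry. Its maximum degree is $m$. By Kőnig's theorem [13], a bipartite multigraph of maximum degree $m$ has a proper edge coloring with $m$ colors. Place each entry in the row given by its color. ∎

Let $Y_s$ count the surplus jobs that $s$ receives during the dispatchers' first pass through their rows.

**Lemma 3.** *Suppose that for every $j$, the $j$-th occurrence of $s$ from the left lies in a column of index at least $\alpha+\beta(j-1)$. If $k^{-\beta}\le1/2$, then for every integer $h\ge0$,*

$$\mathbb E(Y_s-h)^+\le(2e^{\lambda k})^{h+1}\,k^{-\alpha(h+1)-\beta h(h+1)/2}.$$

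*Proof.* By (T1), the occurrences of $s$ belong to different dispatchers, so they are used independently. By (1) with $z=k$, the $j$-th occurrence is used with probability at most $e^{\lambda k}k^{-\alpha-\beta(j-1)}$.

We have $(Y_s-h)^+\le\binom{Y_s}{h+1}$, so it suffices to sum the products of these bounds over all indices $j_0<\dots<j_h$. Write $j_u=u+1+e_u$ with $e_u\ge0$. Summing freely over the $e_u$ contributes a factor of $(1-k^{-\beta})^{-(h+1)}\le2^{h+1}$. ∎

## 5 Putting It All Together

Algorithm 1 gives the complete procedure. The table is computed from the queue lengths by a fixed rule, so all dispatchers obtain the same one without communicating.

> **Algorithm 1: Latin Table Dispatching (LTD), at dispatcher $d$.** In every round:
>
> 1. Read the queue lengths, and compute $E$ and the intervals $I_s$.
> 2. Form the list of Section 5.2 or 5.3, and turn it into a table $T$ by Lemma 2.
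> 3. Send the base jobs as in Section 4.1.
> 4. For $i=1,\dots,a^{(d)}-L$, send the $i$-th surplus job to $T(d,i)$.

### 5.1 Stability

The following lemma holds for any rule that selects a Latin table from the queue lengths.

**Lemma 4.** *There is a constant $\theta\ge1/C$ such that LTD satisfies $\mathbb E[e^{\theta Q(t)}]\le e^{Cn}$ for all $t$.*

*Proof.* See Appendix B. ∎

In particular $\mathbb E[Q(t)]\le Cn$, so LTD is strongly stable in the sense of [3]. The lemma also reduces the long-run tail to a one-round question. From now on, put

$$h_s=\lfloor(1-3\eta)kb_s\rfloor .$$

**Lemma 5.** *Let $k\ge C$. Suppose that $\mathbb E(Y_s-h_s)^+\le\xi$ for every state and every eligible $s$. Then $\Pi(k)\le C\xi+e^{-nk/C}$.*

*Proof.* Call a round *bad* if $Q>\eta^2nk/K$ or $a>\eta nk/(KD)$. The count $a$ is independent of $Q$, and $\mathbb E[a\mathbf 1_{a>y}]=\rho\mu_{tot}\Pr[a>y-1]$. By Lemma 4 and (1), the expected number of jobs that arrive in a given round and find it bad is at most $\rho\mu_{tot}e^{-nk/C}$.

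In a round that is not bad, each of the following is at most $\eta k/K\le\eta kb_s$ for an eligible server $s$:

- its queue length, by the definition of $E$;
- its number of base jobs, by (3);
- its number of surplus jobs from passes after the first, which is at most $a/R\le Da/n$ by (T1) and (T2).

Thus at most $(Y_s-h_s)^+$ of the jobs that join $s$ are $k$-late. Sum over $s$ and divide by $\rho\mu_{tot}$. ∎

Below, $O(\eta)$ hides factors that depend only on $K$.

### 5.2 All Deadlines at Once

Sort the pairs $(s,j)$, with $s\in E$ and $j\ge1$, by the key $(j-1)/b_s^2$. The *square list* consists of the servers in the first $mR$ pairs, where $R=\max\{1,\lfloor n/(2K^4)\rfloor\}$. It does not depend on $k$.

**Theorem 4.** *LTD with the square list satisfies, for all $k\ge C$,*

$$\Pi(k)\le\exp(-(1-\delta)\gamma k^2\ln k)+e^{-nk/C}.$$

*Proof.* Let

$$\beta_s=\frac1{mb_s^2}\sum_{u\in E}b_u^2\ \ge\ \frac{n}{2K^4m}\ \ge\ \frac1{2K^5}.$$

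The number of pairs with a smaller key than $(s,j)$ is $\sum_{u\in E}\lceil(j-1)b_u^2/b_s^2\rceil\ge m\beta_s(j-1)$.

For $j=m+1$, this is at least $mn/(2K^4)$. So no server occurs more than $m$ times in the list (this is immediate when $R=1$), and Lemma 2 applies. The $j$-th occurrence of $s$ lies in a column of index at least $\beta_s(j-1)$. Hence $s$ occurs at most $1+2K^5i$ times in the first $i$ columns, and (T2) holds.

Apply Lemma 3 with $\alpha=0$, $\beta=\beta_s$ and $h=h_s$. For $k\ge1/\eta$,

$$\frac{\beta_sh_s(h_s+1)}2\ge(1-O(\eta))\frac{k^2}{2m}\sum_{u\in E}b_u^2\ge(1-O(\eta))\gamma k^2 .$$

Also $(2e^{\lambda k})^{h_s+1}\le e^{C\gamma k^2}$. Lemma 5 therefore applies with

$$\xi=\exp\big(C\gamma k^2-(1-O(\eta))\gamma k^2\ln k\big).$$

Take $\eta$ small and then $k$ large. ∎

### 5.3 A Single Deadline

When $k$ is known, we can fill most servers almost to the deadline while keeping a few fast servers in reserve. A reserve server then needs many jobs to become late, and each of them requires a very large burst.

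**Theorem 5.** *Suppose that at least $n/K$ servers have $b_s=b_{\max}$. For every $k\ge C$, there is a list for which LTD satisfies*

$$\Pi(k)\le\exp(-(1-\delta)\Gamma k^2\ln k)+e^{-nk/C}.$$

*Proof.* If $n<1/\eta$, then $m\le C$ and Theorem 4 already gives $\Pi(k)\le e^{-nk/C}$. Assume therefore that $n\ge1/\eta$, and let $R=\lceil\eta n\rceil$. At least $n/K-\eta n\ge2R$ eligible servers have weight $b_{\max}$. Choose a set $Z$ of $R$ of them as the reserve.

Build the list in *sweeps* $j=1,2,\dots$, stopping after $mR$ entries. For $j\le\max_sh_s$, sweep $j$ lists the servers $s\in E\setminus Z$ with $h_s\ge j$. Every later sweep lists $Z$.

Each sweep has at least $R$ entries, all distinct. A server thus occurs at most $\lceil im/R\rceil\le Di$ times among the first $im$ entries, and at most $m$ times in all. So Lemma 2 yields a Latin table.

A server $s\notin Z$ occurs at most $h_s$ times, so $(Y_s-h_s)^+=0$. For $s\in Z$, Lemma 3 applies with $\beta=R/m\ge\eta/K$ and

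$$\alpha=\frac1m\sum_{u\in E\setminus Z}h_u\ge(1-O(\eta))\frac{kb_{tot}}m .$$

Here we used that $E\setminus Z$ omits at most $3\eta n$ servers. Since $h_s+1\ge(1-3\eta)kb_{\max}$, we get $\alpha(h_s+1)\ge(1-O(\eta))\Gamma k^2$. Conclude by Lemma 5, as in Theorem 4. ∎

### 5.4 Consequences

When $k\ln k\le m/C$, the first term dominates in Theorems 4 and 5. They then match Theorems 3 and 2, respectively, in the leading constant. The order of the exponent is determined in every regime.

**Corollary 1.** *For $k\ge C$, the infimum of $\Pi(k)$ over distributed policies is*

$$\exp\big(-\Theta(nk\min\{1,\,k\ln k/m\})\big),$$

*and LTD with the square list attains this order for all such $k$ simultaneously. Over centralized policies the infimum is $e^{-\Theta(nk)}$.*

*Proof.* Combine Lemma 1 with Theorems 2 and 4. A centralized policy can run LTD with $m=1$. ∎

A job's *response time* is the number of rounds it spends in the system, including the round of its arrival.

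**Corollary 2.** *Suppose that each $b_s$ is a positive integer, that $c_s\ge b_s$ always, and that $\Pr[c_s=b_s]\ge1/K$. Then Theorems 1–5 and Corollary 1 also hold for the fraction of jobs whose response time exceeds $k$.*

*Proof.* A job that is not $k$-late departs within $k$ rounds. A $k$-late job stays longer if its server's next $k$ capacities all equal $b_s$, which has conditional probability at least $K^{-k}$. The fraction in question thus lies between $K^{-k}\Pi(k)$ and $\Pi(k)$. Every lower bound absorbs the factor $K^{-k}$ by a change of $C$ or $\delta$. ∎

For example, take $m=n$ and $c_s\equiv1$. Let $u\to\infty$ with $u=o(n)$, and ask for the response time that only a fraction $e^{-u}$ of the jobs exceed. Under SCD it is at least $(1-o(1))\,u/\ln u$. The optimum over distributed policies is $(1+o(1))\sqrt{2u/\ln u}$.

## 6 Discussion

Dispatchers that cannot communicate can still multiply the tail exponent of SCD by a factor of order $kn/m$, until they reach the order of a central dispatcher's exponent. For $kb_{\max}<m$, an unbounded gain requires breaking the symmetry among them.

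These results are asymptotic. The threshold on $k$ depends on the load and on the heterogeneity, and we make no claim about percentiles in systems of the sizes simulated in [3]. Those simulations also use geometric capacities, under which a server can stall. If $\Pr[c_s=0]\ge1/K$ for all $s$, then under any policy at least a fraction $K^{-k}$ of the response times exceed $k$. In that case our theorems describe loads and queue lengths, but not response times.

Several questions remain. (1) LTD takes polynomial time per round, but it needs an edge coloring. Can a dispatcher compute its own row in the $O(n\log n)$ time of SCD? (2) What are the constants for other arrival distributions, or for $m\gg n$? (3) What is the single-deadline constant when only a few servers have the top rate?

## A Full Proofs

### A.1 Proof of Theorem 1

Let $j=\lfloor kb_{\max}\rfloor+1$. For an integer $N\ge j$, define

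$$G_N(p)=\begin{cases}\mathbb E(\mathrm{Bin}(N,p)-j+1)^+,&0\le p\le1,\\ Np-j+1,&p\ge1.\end{cases}$$

On $[0,1]$ its derivative is $N\Pr[\mathrm{Bin}(N-1,p)\ge j-1]$, which is nondecreasing and at most $N$. So $G_N$ is convex. Moreover,

$$G_N(p)\ge\Big(\frac{\min\{1,Np\}}{4j}\Big)^j.\tag{4}$$

This is clear for $p\ge1$. For $p<1$, split the trials into $j$ groups of size at least $N/(2j)$. Each group contains a success with probability at least $1-e^{-Np/(2j)}\ge\min\{1,Np\}/(4j)$.

**(a)** Here $m\ge j$. Given the history and the shared bits, $\bar a_s$ is a sum of $m$ i.i.d. nonnegative integer variables. Let $p_s$ be their mean, so that $\sum_sp_s=\lambda$. We claim that

$$\mathbb E(\bar a_s-j+1)^+\ge G_m(p_s).$$

For $p_s\ge1$, this is Jensen's inequality. For $p_s<1$, note that a convex function $\varphi$ satisfies $\varphi(y)\ge\varphi(0)+y(\varphi(1)-\varphi(0))$ at all integers $y\ge0$. Replacing the summands one at a time by Bernoulli variables of the same mean therefore cannot increase the expectation.

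By (2), convexity and (4), the expected number of $k$-late jobs is at least $nG_m(\lambda/n)\ge n(Cj)^{-j}$. Finally, $j\ln(Cj)\le b_{\max}k\ln k+Ck$.

**(b)** By (a), we may assume that $m<j$. The event $a^{(1)}\ge\max\{j,\lambda/2\}$ has probability at least $(Cj)^{-j}$. Indeed, if $\lambda\ge2j$ its probability is at least $1-e^{-\lambda/8}$, and otherwise it is at least $\Pr[a^{(1)}=j]\ge e^{-2j}(\lambda/j)^j$.

Condition on a value $N=a^{(1)}$ in this event, and let $(p_s)$ be the distribution that dispatcher 1 uses. We have $N/n\ge1/(Cm)\ge1/(Cj)$. Counting only this dispatcher's jobs, the expected number of $k$-late jobs is at least

$$\sum_sG_N(p_s)\ge nG_N(1/n)\ge n(Cj^2)^{-j}.$$

Multiplying the two bounds proves the claim. ∎

### A.2 Proof of Theorem 3

Let $x$ be a sufficiently large real number, and put

$$A=\lceil xr\rceil,\qquad A_0=\lceil\lambda\rceil\le Cr,\qquad \ell=\ln(eA/\lambda)\le\ln x+C .$$

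By (1), $\Pr[a^{(d)}=y]\ge e^{-\ell y}$ for all integers $y\in[A_0,A]$. Fix a round and deterministic rules $f_{d,s}$, as in Section 3.2.

**Tickets.** A *ticket* is a triple $(d,s,j)$ with $j\ge1$ such that $f_{d,s}(y)\ge j$ for some integer $y\in[A_0,A]$. Its *price* is the least such $y$, and $d$ is its *owner*. Tickets have three properties.

1. For every integer $y\in[A_0,A]$, each dispatcher owns at least $y$ tickets of price at most $y$. This holds because $\sum_sf_{d,s}(y)=y$.
2. A dispatcher owns at most $A$ tickets for any one server.
3. Given $h$ tickets for $s$ of total price $w$, their owners together send at least $h$ jobs to $s$ with probability at least $e^{-\ell w}$. To see this, take for each owner the given ticket with the largest $j$, and require the owner's count to equal that ticket's price.

**Many tickets are for cheap servers.** Let $N_s$ be the number of tickets for $s$, let $w_s$ be their total price, and put $V_s=AN_s-w_s$. By property 1, for large $x$,

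$$\sum_sV_s=\sum_{y=A_0}^{A-1}\#\{\text{tickets of price at most }y\}\ge m\sum_{y=A_0}^{A-1}y\ge\Big(1-\frac\delta8\Big)\frac{mA^2}2 .$$

Let $g=(1+\delta/2)\gamma$, and call $s$ *cheap* if $w_s\le gN_s^2/b_s^2$. A server that is not cheap satisfies

$$V_s\le AN_s-\frac{gN_s^2}{b_s^2}\le\frac{A^2b_s^2}{4g}.$$

Since $\sum_sb_s^2=2m\gamma$, these servers contribute at most $\frac{mA^2}{2(1+\delta/2)}\le(1-\frac\delta3)\frac{mA^2}2$ in total. The cheap servers therefore contribute at least $\delta mA^2/10$.

As $V_s\le AN_s$, the cheap servers have at least $\delta mA/10\ge\delta xn/10$ tickets. Let $\mathcal C$ be the set of cheap servers with $N_s\ge\delta x/20$. Then

$$\sum_{s\in\mathcal C}N_s\ge\delta xn/20.\tag{5}$$

**Cheap servers receive late jobs.** For $s\in\mathcal C$, put

$$h_s=\min\{N_s,\lceil Ab_s^2/g\rceil\},\qquad k_s=\lceil h_s/b_s\rceil-1 .$$

Then $k_sb_s<h_s\le(k_s+1)b_s$. Also $k_s\in[x/C_1,C_1x]$ for a constant $C_1$.

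Any $h_s$ tickets for $s$ have total price at most $gh_s^2/b_s^2\le g(k_s+1)^2$. If $h_s=N_s$, this holds because $s$ is cheap. Otherwise it holds because each price is at most $A\le gh_s/b_s^2$.

Greedily form disjoint groups of dispatchers, closing a group as soon as it owns at least $h_s$ tickets for $s$. This produces $u_s\ge1$ groups. By property 2, each group owns fewer than $h_s+A$ tickets for $s$, and fewer than $h_s$ are left over. Hence

$$u_s\ge\frac{N_s}{2(h_s+A)}\ge\frac{N_s}{Cxr},$$

and (5) gives $\sum_{s\in\mathcal C}u_s\ge n/(Cr)$.

If $u\ge1$ groups each send at least $h_s$ jobs to $s$, then at least $uh_s-h_s+1\ge u$ jobs are $k_s$-late. By property 3, the expected number of $k_s$-late jobs at $s$ is thus at least

$$u_s\exp(-\ell g(k_s+1)^2)\ge u_s\exp\big(-(1+\tfrac34\delta)\gamma k_s^2\ln k_s\big).$$

The inequality holds for large $x$, because $\ell\le\ln k_s+C$.

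**Averaging.** Let $\phi(k)$ be the expected number of $k$-late jobs in the round. Summing over the integers $k\in[x/C_1,C_1x]$ gives

$$\sum_k\phi(k)\,e^{(1+\delta)\gamma k^2\ln k}\ \ge\ \frac n{Cr}\,e^{rx^2/C}\ \ge\ C_1x\,\rho\mu_{tot}.$$

The last step holds for large $x$, uniformly in $r\ge1/K$.

This inequality is linear in $\phi$, so it is preserved by averaging over histories, random bits and rounds. The limit superior of a sum is at most the sum of the limits superior. Therefore

$$\sum_k\Pi(k)\,e^{(1+\delta)\gamma k^2\ln k}\ge C_1x .$$

There are at most $C_1x$ terms, so one of them is at least 1. Taking $x=C_1\kappa$ completes the proof. ∎

## B Strong Stability

We prove Lemma 4. For $U\subseteq\mathcal S$, write $\bar a(U)$, $c(U)$ and $\mu(U)$ for the corresponding sums over $U$. We first find constants $\theta,\zeta>0$ such that, given any history and for every $U$,

$$\mathbb E\big[e^{\theta(\bar a(U)-c(U))}\big]\le e^{-\zeta|U|}.\tag{6}$$

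Let $\rho'=(1+\rho)/2$, and take $\eta$ small enough that $\rho\mu_{tot}\le\rho'\mu(E)$ always holds.

**Base jobs.** Let $X_d$ be the number of base jobs that $d$ sends to $U$, and let $X=\sum_dX_d$. Let $x_d\in[0,1]$ be the fraction of $J_d$ covered by the intervals of $U\cap E$. Given $a^{(d)}$, the variable $X_d$ is a sum of independent indicators with total mean at most $a^{(d)}x_d$. For $0<\tau\le1/2$, averaging over $a^{(d)}$ gives

$$\ln\mathbb E[e^{\tau X_d}]\le\lambda\big(e^{(e^\tau-1)x_d}-1\big)\le\lambda x_d\big(e^{e^\tau-1}-1\big)\le\lambda x_d(\tau+5\tau^2).$$

The dispatchers are independent, and $\sum_d\lambda x_d=\rho\mu_{tot}\,\mu(U\cap E)/\mu(E)\le\rho'\mu(U)$. Hence

$$\ln\mathbb E[e^{\tau X}]\le\rho'\mu(U)(\tau+5\tau^2).$$

**Surplus jobs.** Let $W_d$ be the number of surplus jobs that $d$ sends to $U$, and let $W=\sum_dW_d$. If the last of them is the $i$-th surplus job of $d$, then $W_d\le i$ and $a^{(d)}\ge L+i$. By (1) with $z=e^2$,

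$$\mathbb E[e^{W_d}]-1\le\sum_{i\ge1:\ T(d,i)\in U}e^{i}\,e^{7\lambda-2(L+i)}\le e^{-2L_0}\sum_{i\ge1:\ T(d,i)\in U}e^{-i}.$$

By (T2), each server occurs at most $Di$ times in column $i$ of the cyclically extended table. Since $\sum_iie^{-i}<1$, we obtain

$$\ln\mathbb E[e^{W}]\le De^{-2L_0}|U| .$$

**One round.** The capacities are nonnegative, so $\ln\mathbb E[e^{-\theta c_s}]\le-\theta\mu_s+K\theta^2/2$. Let $\theta\le1/4$, and apply the Cauchy–Schwarz inequality to $e^{\theta X}e^{\theta W}$. Using the bounds above with $\tau=2\theta$, the logarithm of the left side of (6) is at most

$$|U|\Big(-\frac{(1-\rho')\theta}K+11K\theta^2+De^{-2L_0}\Big).$$

Choosing $\theta$ small and then $L_0$ large proves (6).

**Many rounds.** Since the system starts empty,

$$q_s(t)=\max_{0\le u\le t}\ \sum_{v=t-u}^{t-1}\big(\bar a_s(v)-c_s(v)\big).$$

For a vector $(u_s)\in\{0,\dots,t\}^{\mathcal S}$, let $U_v=\{s:u_s\ge t-v\}$ for $0\le v<t$. Then $\sum_v|U_v|=\sum_su_s$. Bound the maximum over all such vectors by a sum, and apply (6) round by round:

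$$\mathbb E[e^{\theta Q(t)}]\le\sum_{(u_s)}\mathbb E\exp\Big(\theta\sum_{v<t}\big(\bar a(U_v)-c(U_v)\big)\Big)\le\sum_{(u_s)}e^{-\zeta\sum_su_s}\le(1-e^{-\zeta})^{-n}.$$

Here $\bar a(U_v)$ and $c(U_v)$ refer to round $v$. This proves Lemma 4. ∎
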